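# Learning Probabilistic Models by Expected Utility Maximization: One Data Set Singles Out the Logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how a probabilistic model learned by expected utility maximization depends on the odds offered to the investor who uses it. Friedman and Sandow showed that their objective function is independent of the odds, for all models and all priors, only when the utility is logarithmic. We reach the same conclusion from the solution of a single learning problem. Fix a prior on at least three states, a set of features, a data set and a nontrivial regularization level. If the learned model does not change with the odds, then the utility is logarithmic. The result holds locally in the odds and requires only a differentiable utility. It follows from a classification of the odds-independent comparisons between two fixed models, in which exactly one further family, the reciprocal utilities, appears. For every non-logarithmic utility with a continuous negative second derivative, and almost all data, we show that the odds move the learned model in every direction that the data constraint permits. We also treat conditional models, including logistic regression.

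**Keywords:** Learning Probabilistic Models, Expected Utility, Relative Entropy, Horse Race, Functional Equations

## 1. Introduction

An investor who fits a probabilistic model in order to bet with it has reason to let his preferences, and the payoffs on offer, guide the fit. Friedman and Sandow (2003b) built a learning method on this idea. Among the models that agree well enough with the data, it selects the one closest to a prior, with distance measured by a generalized relative entropy derived from optimal betting in a horse race. The method needs the odds as an input, and these are often unknown. It therefore matters when they can be ignored.

Theorem 3 of Friedman and Sandow (2003b), which rests on Friedman and Sandow (2003a), gives one answer. For a twice differentiable utility, the generalized relative entropy is independent of the odds *for every model and every prior* exactly when the utility has the form $\gamma_1\log(x+\gamma)+\gamma_2$. The method is then minimum relative entropy estimation. This leaves two possibilities open. An objective function can depend on the odds while its minimizer does not. Moreover, a model builder faces one prior and one data set, for which the odds might happen to be irrelevant.

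The related characterizations known to us also quantify over whole families of problems. Arrow (1971) showed that only logarithmic utility makes the value of information independent of the rewards. Relative entropy has been characterized by axioms on inference rules (Csiszár, 1991), as the common member of two classes of divergences (Amari, 2009), and by sufficiency (see, for example, Jiao et al., 2014, or Harremoës, 2017). Recently, Bec, Le Corre and Garivier (2026) characterized it among $C^2$ $f$-divergences by a projection property. They hold the feature functions fixed, but let the finite sample space, the prior and the data vary.

In this paper, everything except the odds is held fixed. Our main result is that, if the solution of **one** learning problem is independent of the odds, then the utility is logarithmic (see Theorem 3 and Corollary 1). On the way, we show that one pair of measures suffices in the theorem of Friedman and Sandow (see Theorem 1). We also determine when any weighted comparison of two fixed models is independent of the odds (see Theorem 2). Here the logarithm is not the only solution. For other smooth utilities the dependence of the model on the odds typically has full dimension (see Theorem 4).

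Section 2 treats discrete models. Section 3 treats conditional models, where binary outcomes need a separate argument. The longer proofs are in the appendices. They use three classical devices: smoothing, reduction to Pexider's equation (see, for example, Aczél, 1966), and the comparison of orbits that underlies Poincaré's rotation number.

## 2. Discrete Probability Models

### 2.1 Preliminaries

There are $m\ge2$ states. Let $Q$ be the set of probability vectors with positive entries, and fix a prior $q^0\in Q$. We write $\mathbf 1$ for the vector of ones and $e_y$ for the coordinate vectors.

The utility $U$ is differentiable, strictly concave and strictly increasing on an open interval $\mathcal W$, with $\mathcal W_+=\mathcal W\cap(0,\infty)$ nonempty. A unit stake on state $y$ returns $O_y>0$ if $y$ occurs. An investor with unit wealth can therefore buy the payoff vectors $x\in\mathcal W^m$ that satisfy

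$$\sum_y x_y/O_y=1.\tag{1}$$

We call $O$ *admissible* if such a vector exists, that is, if $(\sum_y1/O_y)^{-1}\in\mathcal W$. As in Friedman and Sandow (2003b), optimal bets are taken to exist.

**Assumption 1** *For each $q\in Q$ and admissible $O$, the maximum of $\sum_yq_yU(x_y)$ subject to Equation 1 is attained.*

The maximizer $x(q,O)$ is characterized by Equation 1 and the condition that $q_yO_yU'(x_y)$ has the same value for all $y$. This value solves a continuous, strictly monotone equation, so $x(q,O)$ is continuous.

**Definition 1** *The gain vector and the generalized relative entropy are*

$$\Delta_y(q,O)=U(x_y(q,O))-U(x_y(q^0,O)),\qquad D_{U,O}(q\|q^0)=q^T\Delta(q,O).$$

If $q\ne q^0$, the two payoff vectors differ and both satisfy Equation 1. Hence $\Delta(q,O)$ has a positive entry and a negative entry.

**Definition 2** *On a given interval, $U$ is logarithmic if $U(x)=\gamma_1\log(x+\gamma)+\gamma_2$, and reciprocal if $U(x)=\gamma_2-\gamma_1/(x+\gamma)$, where $\gamma_1>0$ and $x+\gamma>0$.*

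If $U$ is logarithmic near each point of $\mathcal W_+$, then $1/U'$ is locally affine, so $U$ is logarithmic on $\mathcal W_+$. If $U$ is logarithmic on $\mathcal W$, then $x_y+\gamma=q_yO_y(1+\gamma\sum_k1/O_k)$, and so

$$\Delta_y(q,O)=\gamma_1\log(q_y/q^0_y).\tag{2}$$

Thus the odds drop out. Our concern is the converse.

For $B\in\mathcal W_+$, let $O^B_y=B/q^0_y$. At these odds, an investor who believes the prior buys the riskless payoff $B$.

### 2.2 Odds Independence for One Pair of Models

Throughout this section we fix $q\in Q$ with $q\neq q^0$. We put $\ell_y=\log(q_y/q^0_y)$, which is not constant in $y$.

#### 2.2.1 Coordinates

The map $x\mapsto-\log U'(x)$ is an increasing homeomorphism from $\mathcal W$ onto an open interval $\Lambda$. Let $w$ be its inverse and let $\phi=U\circ w$. Both are continuous and strictly increasing, and $dw(t)=e^t\,d\phi(t)$. Integration shows that $U$ is logarithmic exactly where $\phi$ is affine, and reciprocal exactly where $\phi'$ is a positive multiple of $e^{-t/2}$.

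For a vector $\mathbf t$ with all $w(t_y)>0$, define the admissible odds

$$O_y(\mathbf t)=\frac{e^{t_y}}{q_y^0}\sum_kq^0_ke^{-t_k}w(t_k).$$

The optimality conditions give $x_y(q^0,O(\mathbf t))=w(t_y)$ and $x_y(q,O(\mathbf t))=w(t_y+\ell_y+s(\mathbf t))$, for a continuous scalar function $s(\mathbf t)$. With the abbreviation $a_y=\ell_y+s$, let

$$P_y(t,s)=\phi(t+a_y)-\phi(t),$$

$$R_y(t,s)=e^{-t}[w(t+a_y)-w(t)]=e^{a_y}\phi(t+a_y)-\phi(t)-\int_0^{a_y}e^u\phi(t+u)\,du .$$

Both functions increase strictly in $s$. We have $\Delta_y(q,O(\mathbf t))=P_y(t_y,s(\mathbf t))$. By Equation 1, $s(\mathbf t)$ is the unique root of

$$\sum_yq^0_yR_y(t_y,s)=0.\tag{3}$$

If $\phi$ is continuously differentiable, then, with $g=\phi'(t)$ and $G_y=\phi'(t+a_y)$,

$$\partial_sP_y=G_y,\quad\partial_tP_y=G_y-g,\quad\partial_sR_y=e^{a_y}G_y,\quad\partial_tR_y=e^{a_y}G_y-g-R_y.\tag{4}$$

In general, we use Equation 4 after *smoothing*, that is, after convolving $\phi$ with a smooth probability density supported in $[-\epsilon,\epsilon]$. The smoothed function is $C^\infty$, has a positive derivative, and tends to $\phi$ locally uniformly as $\epsilon\to0$. The expressions $P_y$ and $R_y$ are linear in $\phi$ and commute with translations in $t$. So an affine relation between them, whose coefficients depend only on $s$, survives smoothing once its $t$-interval is shortened by $\epsilon$ at each end.

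Now let $v\in\mathbf R^m$ and $B\in\mathcal W_+$, and suppose that $v^T\Delta(q,O)$ equals a constant $c$ near $O^B$. Let $\tau=-\log U'(B)$, so that $O(\tau\mathbf 1)=O^B$. We can choose open intervals $T\ni\tau$ and $S_0\supset s(T^m)$ such that all $P_y$ and $R_y$ are defined on $T\times S_0$, and

$$\sum_yv_yP_y(t_y,s(\mathbf t))=c\qquad\text{for all }\mathbf t\in T^m.\tag{5}$$

Let $\mathcal A_y(s)$ be the interval $\{q_y^0R_y(t,s):t\in T\}$. Let $Z_y$ be the set of $s\in S_0$ for which this interval is a single point. Finally, put

$$I=s(T^m),\qquad S=\operatorname{int}I\setminus\bigcup_yZ_y.$$

**Lemma 1** *Suppose that Equation 5 holds, that $v_y\Delta_y(q,O^B)\ne0$ for some $y$, and that $\phi$ is not affine on $T$. Then*

*(i) each $Z_y$ is closed in $S_0$ and has empty interior;*

*(ii) the interval $I$ has positive length, and $S$ is open and dense in $I$;*

*(iii) for $s\in S$, infinitely many $z\in\prod_y\operatorname{int}\mathcal A_y(s)$ satisfy $\sum_yz_y=0$.*

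Proof: (i) Closedness follows from continuity. Suppose that $R_y(t,s)=k(s)$ for $t\in T$ and $s$ in an interval. After smoothing, Equation 4 gives $g=k'-k$, which does not depend on $t$. Letting $\epsilon\to0$, we find that $\phi$ is affine on $T$, a contradiction.

(ii) Suppose that $s(\mathbf t)\equiv\sigma$. The coordinates vary independently, so each summand in Equations 3 and 5 is constant. Take $y$ with $v_y\Delta_y(q,O^B)\neq0$. Then $a_y\ne0$, and both $P_y(\cdot,\sigma)$ and $R_y(\cdot,\sigma)$ are constant. After smoothing, Equation 4 gives $(e^{a_y}-1)g=R_y$, so $\phi$ is again affine. The assertion about $S$ now follows from (i).

(iii) For $s\in\operatorname{int}I$, the left side of Equation 3 takes both signs on $T^m$. Thus $0$ is interior to $\sum_y\mathcal A_y(s)$. For $s\in S$ these intervals have positive length, so the interior of their sum is the sum of their interiors. This gives one $z$, and we can perturb two of its entries in opposite directions. $\square$

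#### 2.2.2 The Generalized Relative Entropy

**Theorem 1** *Let $m\ge2$ and $q\ne q^0$. If $D_{U,O}(q\|q^0)$ is constant for $O$ near $O^B$, then $U$ is logarithmic near $B$. If it is constant over all admissible odds, then $U$ is logarithmic on $\mathcal W_+$.*

Proof: Equation 5 holds with $v=q$. Suppose that $\phi$ is not affine on $T$. By Lemma 1 we can fix $\sigma\in S$. Let

$$\mathcal L(\mathbf t)=\sum_y\left[q_yP_y(t_y,\sigma)-e^{-\sigma}q^0_yR_y(t_y,\sigma)\right].$$

This is the maximum over $X\in\mathcal W^m$ of the strictly concave function

$$\sum_yq_y[U(X_y)-\phi(t_y)]-e^{-\sigma}\sum_yq_y^0e^{-t_y}[X_y-w(t_y)],$$

whose maximizer is $X_y=w(t_y+\ell_y+\sigma)$. At $X=x(q,O(\mathbf t))$ the function equals $c$. Hence $\mathcal L\ge c$ on $T^m$, with equality exactly on the level set $\{s(\mathbf t)=\sigma\}$.

Since $\mathcal L$ is a sum of functions of single coordinates, its set of minimizers is a Cartesian product. Equation 3, with $s=\sigma$, holds throughout this product, so each of its summands is constant there. But each of the infinitely many vectors $z$ in Lemma 1(iii) is the vector of these summands at some point of the level set. This is a contradiction. $\square$

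#### 2.2.3 General Performance Measures

If $v$ is the empirical measure of a test sample, then $v^T\Delta(q,O)$ is the out-of-sample performance of $q$ relative to $q^0$. We shall also need vectors $v$ with entries of both signs.

**Theorem 2** *Let $m\ge3$, $q\ne q^0$ and $v\in\mathbf R^m$. Suppose that $v^T\Delta(q,O)$ is constant for $O$ near $O^B$, and that $v_y\Delta_y(q,O^B)\ne0$ for some $y$. Then either*

*(i) $U$ is logarithmic near $B$, or*

*(ii) $U$ is reciprocal near $B$, and $v$ is a multiple of the vector with entries $\sqrt{q_yq^0_y}$.*

Proof: See Appendix A.

#### 2.2.4 Example: Reciprocal Utility

The second alternative does occur. Let $U$ be reciprocal on $\mathcal W=(-\gamma,\infty)$, and put $C(q)=\sum_k\sqrt{q_k/O_k}$. The optimality conditions give

$$U(x_y(q,O))=\gamma_2-\frac{\gamma_1}{1+\gamma\sum_k1/O_k}\cdot\frac{C(q)}{\sqrt{q_yO_y}}.$$

Multiplying the last fraction by $v_y=\sqrt{q_yq^0_y}$ and summing gives $C(q)C(q^0)$, which is symmetric in the two models. Therefore $v^T\Delta(q,O)=0$ for all admissible odds. The link between reciprocal utility and such Hellinger sums is known (see Jose, Nau and Winkler, 2008). Theorem 2 shows that it produces the only exception.

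### 2.3 Odds Independence for One Learning Problem

We allow the data to enter through an arbitrary convex set $K\subset Q$.

**Problem 1** *(General Constraint) Minimize $D_{U,O}(q\|q^0)$ over $q\in K$.*

The method of Friedman and Sandow (2003b) is a special case. Let $f=(f_1,\dots,f_J)^T$ be features such that $\mathbf 1,f_1,\dots,f_J$ are linearly independent. Let $\tilde f$ be their mean under the empirical measure $\tilde p$ of $N$ observations, and let $\Sigma$ be positive definite. Put

$$\alpha(q)=N(E_q[f]-\tilde f)^T\Sigma^{-1}(E_q[f]-\tilde f),\qquad\alpha_{max}=\alpha(q^0).$$

**Problem 2** *(Feature Constraint, Given $\alpha\geq0$) Solve Problem 1 with $K=\{q\in Q:\alpha(q)\le\alpha\}$.*

For $q^*\in K$, define

$$\mathcal N(q^*)=\{d\in\mathbf R^m:d^T(q-q^*)\ge0\text{ for all }q\in K\},\qquad\mathcal F(q^*)=\operatorname{span}\mathcal N(q^*).$$

Both sets contain $\mathbf 1$. In Problem 2 with $\alpha=0$, both equal the span of $\mathbf 1$ and the features. For $\alpha>0$, points of $Q$ near $\tilde p$ satisfy Slater's condition, so

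$$\mathcal N(q^*)=\{b\mathbf 1-\xi\nabla\alpha(q^*):\ b\in\mathbf R,\ \xi\ge0,\ \xi(\alpha-\alpha(q^*))=0\}.\tag{6}$$

The following optimality condition is standard (see, for example, Grünwald and Dawid, 2004).

**Lemma 2** *A measure $q^*\in K$ solves Problem 1 if and only if $\Delta(q^*,O)\in\mathcal N(q^*)$. There is at most one solution.*

Proof: We suppress $U$, $O$ and $q^0$. Optimality of the bets gives $D(q)\ge q^T\Delta(q')$, strictly if $q'\ne q$. Taking $q'=q^*$ shows that the stated condition makes $q^*$ the unique solution. Conversely, let $q^*$ be a solution, let $q\in K$, and put $q^\eta=q^*+\eta(q-q^*)$. Then

$$0\le D(q^\eta)-D(q^*)\le\eta\,(q-q^*)^T\Delta(q^\eta).$$

Divide by $\eta$ and let $\eta\downarrow0$. $\square$

We can now state the main result.

**Theorem 3** *Suppose that one measure $q^*\ne q^0$ solves Problem 1 for all $O$ near $O^B$, and that $\mathcal F(q^*)$ contains at most one of $e_1,\dots,e_m$. Then $U$ is logarithmic near $B$.*

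Proof: By Lemma 2, $\Delta(q^*,O)\in\mathcal F(q^*)$ for $O$ near $O^B$. So $\mathcal F(q^*)$ is a proper subspace that contains $\mathbf 1$ and a nonconstant vector, and therefore $m\ge3$.

The vector $\Delta(q^*,O^B)$ has at least two nonzero entries. We can thus choose $y$ with $\Delta_y(q^*,O^B)\ne0$ and $e_y\notin\mathcal F(q^*)$, and then choose $v\perp\mathcal F(q^*)$ with $v_y\ne0$. Now $v^T\Delta(q^*,O)=0$ near $O^B$, and Theorem 2 applies. Its second alternative is impossible, because $v\neq0$ and $\sum_kv_k=0$. $\square$

**Corollary 1** *Let $m\ge3$. Fix the prior, the features, the data and one $\alpha\in(0,\alpha_{max})$. If Problem 2 has the same solution for all admissible odds, then $U$ is logarithmic on $\mathcal W_+$. In particular, for $\mathcal W\subset(0,\infty)$ the following are equivalent:*

*(i) $U$ is logarithmic;*

*(ii) the minimum relative entropy model solves this problem for all admissible odds;*

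*(iii) some one model solves this problem for all admissible odds.*

Proof: The prior is infeasible, so $q^*\neq q^0$. By Equation 6, $\mathcal F(q^*)$ has dimension at most two. It contains $\mathbf 1$, and $m\ge3$, so it cannot contain two coordinate vectors. Theorem 3 applies at every $B$. This proves the first assertion, and that (iii) implies (i).

The minimizer of relative entropy over the closure of $K$ has positive entries, since $K$ is nonempty and $u\log u$ has slope $-\infty$ at zero. So (i) implies (ii) by Equation 2. Clearly (ii) implies (iii). $\square$

The corollary also covers the full procedure, in which $\alpha\in(0,\alpha_{max})$ is tuned on a hold-out sample and may depend on the odds. Since $\Delta(q^*,O)$ is not constant, Equation 6 gives $\alpha=\alpha(q^*)$. So if the final model is independent of the odds, then so is the selected $\alpha$.

#### 2.3.1 Examples: Limits of the Result

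For $m=2$, Problem 2 selects the feasible point nearest to the prior, whatever the utility. Three states are therefore needed.

For a power utility, multiplying all odds by a constant multiplies $\Delta$ by a positive constant. The solution is then the same at every $O^B$. So the odds $O^B$ alone cannot replace their neighborhoods.

No finite set of odds suffices either. We can perturb a logarithmic utility away from the finitely many payoffs involved, and by Lemma 2 the solution is unchanged.

### 2.4 How the Odds Move the Model

For $\alpha<\alpha_{max}$, every solution of Problem 2 lies on the surface $\mathcal S_\alpha=\{q\in Q:\alpha(q)=\alpha\}$. Typically, nothing else restricts it locally. Let $\chi=-(U')^2/U''$, which is constant exactly for logarithmic utilities.

**Theorem 4** *Let $U$ be $C^2$ with $U''<0$.*

*(i) Let $q^*\ne q^0$ solve Problem 2 at $O^B$. Suppose that $\chi(x_y(q^*,O^B))=\chi(B)$ for at most one $y$. Then, as $O$ ranges over any neighborhood of $O^B$, the solutions fill a neighborhood of $q^*$ in $\mathcal S_\alpha$.*

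*(ii) If $U$ is not logarithmic on $\mathcal W_+$, there is a $B$ with the following property. For fixed $q^0,f,\Sigma,N$ and $\alpha$, the vectors $\tilde f$ for which a solution $q^*\neq q^0$ at $O^B$ violates the condition in (i) form a Lebesgue null set.*

Proof: See Appendix B.

## 3. Conditional Probability Models

### 3.1 Preliminaries

Let an explanatory variable take the values $i=1,\dots,M$, with empirical weights $\tilde p_i>0$. A model is now a family $q=(q^{(i)})\in Q^M$, and the prior is a family $(q^{0,(i)})$. Each $i$ has its own race, with odds $O^{(i)}$ and gain vector $\Delta^{(i)}$.

**Problem 3** *(Conditional Model) Minimize $\sum_i\tilde p_iD_{U,O^{(i)}}(q^{(i)}\|q^{0,(i)})$ over a convex set $K\subset Q^M$.*

We define $\mathcal N$ and $\mathcal F$ in $\mathbf R^{Mm}$ as before. They contain the indicator $\mathbf 1_i$ of each block. Lemma 2 and its proof carry over, with the vector $(\tilde p_i\Delta^{(i)}_y)_{i,y}$ in place of $\Delta$. The feature constraint is defined with $E_q[f]=\sum_{i,y}\tilde p_iq^{(i)}_yf(i,y)$.

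### 3.2 Odds Independence for One Learning Problem

Binary outcomes are no longer trivial, because the constraint couples the races. Theorem 2 does not cover them, and we use the following substitute.

**Lemma 3** *In a single race with $m=2$, let $q\ne q^0$. If $\Delta_1(q,O)-\Delta_2(q,O)$ is constant over all admissible odds, then $U$ is logarithmic on $\mathcal W_+$.*

Proof: See Appendix C.

**Theorem 5** *Let $m\ge2$, and suppose that one model $q^*$ solves Problem 3 for all admissible odds. Suppose also that there is a block $i$ in which $q^*$ differs from the prior and for which $\mathcal F(q^*)$ contains at most one of $e_{i,1},\dots,e_{i,m}$. Then $U$ is logarithmic on $\mathcal W_+$.*

*Under the feature constraint with $0<\alpha<\alpha_{max}$, such a block exists if $m\ge3$, or if $q^*$ differs from the prior in at least two blocks.*

Proof: Fix $B$. As in the proof of Theorem 3, choose $y$ such that $\Delta_y^{(i)}\ne0$ at the odds $O^B$ of race $i$, together with $v\perp\mathcal F(q^*)$ such that $v_{i,y}\ne0$. Hold the odds of all other races fixed. By Lemma 2, $\sum_kv_{i,k}\Delta^{(i)}_k$ is independent of $O^{(i)}$. Also $\sum_kv_{i,k}=0$. The conclusion follows from Theorem 2 if $m\ge3$, and from Lemma 3 if $m=2$.

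Under the feature constraint, $\mathcal F(q^*)$ lies in the span of the $\mathbf 1_i$ and $\nabla\alpha(q^*)$. Its restriction to a block has dimension at most two and contains the constants, which settles the case $m\ge3$. Next, suppose that some $e_{i,y}$ lies in $\mathcal F(q^*)$. Then $\nabla\alpha(q^*)$ is constant on every other block. The gain vector is then constant on those blocks too, so $q^*$ equals the prior on all of them. This settles the second case. $\square$

#### 3.2.1 Example: Logistic Regression

Take $m=2$, a flat prior and $\alpha=0$. For logarithmic utility, Problem 3 is logistic regression with design vectors $z_i=f(i,1)-f(i,2)$. Here $e_{i,y}\in\mathcal F(q^*)$ exactly when $z_i$ lies outside the span of the other design vectors.

Consider one data set whose maximum likelihood fit exists and is not flat, and whose design keeps its rank when any one $z_i$ is removed. By Theorem 5, if this fit solves the investor's problem for all odds, then his utility is logarithmic on $\mathcal W_+$.

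### 3.3 Summary

For discrete and conditional models alike, a single nondegenerate learning problem detects a non-logarithmic utility. As in Friedman and Sandow (2003b), the conclusion concerns positive wealth levels. We have not treated continuous outcomes or models with zero probabilities. For $m=2$, we have settled only the two weight vectors that we needed, $v=q$ and $v=(1,-1)$.

## Appendix A. Proof of Theorem 2

We use the notation of Section 2.2.1 and assume that $\phi$ is not affine on $T$, so that Lemma 1 applies. We must establish alternative (ii). Put $\rho_y=v_y/q_y^0$.

### A.1 A Linear Relation

For $s\in S$, let $\mathcal H_y(s)=-\sum_{k\ne y}\operatorname{int}\mathcal A_k(s)$, and let

$$\Omega_y=\{(t,s)\in T\times S:\ q^0_yR_y(t,s)\in\mathcal H_y(s)\}.$$

A point $(t,s)\in T\times S$ lies in $\Omega_y$ exactly when the left side of Equation 3 takes both signs on the slice $\{t_y=t\}$ of $T^m$. Hence $\Omega_y$ is open.

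Fix $s\in S$. For $(t,s)\in\Omega_y$, we can complete $t_y=t$ to a solution of Equation 3, choosing the other coordinates as a function of $q^0_yR_y(t,s)$ alone. By Equation 5,

$$v_yP_y(t,s)=b_y\big(q^0_yR_y(t,s)\big)$$

for some function $b_y$ on the interval $\mathcal A_y(s)\cap\mathcal H_y(s)$. This interval has positive length by Lemma 1(iii).

The function $b_y$ is continuous. Indeed, a sequence converging in its domain lies in a compact subinterval of $\mathcal A_y(s)$. By the intermediate value theorem it has preimages in a compact subinterval of $T$, and we can pass to convergent subsequences of these.

We have $\sum_yb_y(z_y)=c$ whenever $z\in\prod_y\operatorname{int}\mathcal A_y(s)$ has zero sum. Fix such a $z$, and let $\delta_y(u)=b_y(z_y+u)-b_y(z_y)$. For distinct $i,j,k$ and small $u,u'$,

$$\delta_i(u)+\delta_j(u')+\delta_k(-u-u')=0.$$

Setting $u'=0$ or $u=0$ gives $\delta_i(u)=\delta_j(u)=-\delta_k(-u)$. So the $\delta_y$ coincide and are additive near zero. Being continuous, they are linear near zero.

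Every interior point of the domain of $b_y$ occurs as such a $z_y$. Hence the $b_y$ are affine, with a common slope $\mu(s)$. We obtain

$$\rho_yP_y(t,s)-\mu(s)R_y(t,s)=c_y(s)\ \text{ on }\Omega_y,\qquad\sum_yq^0_yc_y(s)=c.\tag{7}$$

### A.2 Differential Equations

Fix $\sigma\in S$. Since $\mathcal A_y(\sigma)\cap\mathcal H_y(\sigma)$ has positive length, there is a compact interval $C_y$ with $C_y\times\{\sigma\}\subset\Omega_y$ on which $R_y(\cdot,\sigma)$ is not constant. It remains nonconstant after smoothing with a small $\epsilon$.

We can therefore find one smoothed $\phi$, and open intervals $S'\ni\sigma$ and $T_y$, such that Equation 7 holds and $\partial_tR_y\ne0$ on each $T_y\times S'$. We call these sets *working rectangles*, and we take each $T_y$ at distance more than $\epsilon$ from the ends of $T$. On them,

$$\mu=\rho_y\,\partial_tP_y/\partial_tR_y.\tag{8}$$

As $\sigma$ was arbitrary, $\mu$ and the $c_y$ are smooth on $S$.

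Put $n=\mu+\mu'$. On any rectangle where a smoothed $\phi$ satisfies Equation 7, we apply $\partial_s$ and $\partial_s-\partial_t$ to that equation. By Equation 4,

$$(\rho_y-\mu e^{a_y})G_y-\mu'R_y=c_y',\tag{9}$$

$$(\rho_y-\mu)g-nR_y=c_y'.\tag{10}$$

We apply $\partial_t$ to Equation 10, and then $\partial_s-\partial_t$ to the result:

$$(\rho_y-\mu)g'=n\,\partial_tR_y,\tag{11}$$

$$(\rho_y-\mu)g''+(\mu+2\mu')g'+(n+n')\,\partial_tR_y=0.\tag{12}$$

Now consider working rectangles on which neither $\mu$ nor $n$ vanishes. Equations 8 and 11 give $\rho_y\ne0$, $\mu\ne\rho_y$ and $g'\ne0$. Dividing Equation 12 by the common value of the two sides of Equation 11, we see that $g''/g'$ is a constant $\theta_y$ on $T_y$, and that

$$\frac{\mu+2\mu'}{\mu-\rho_y}=1+\theta_y+\frac{n'}{n}.\tag{13}$$

Let $\kappa_y=(\rho_y-\mu)/n$, so that $\partial_tR_y=\kappa_yg'$ and $\partial_t^2R_y=\theta_y\kappa_yg'$. Differentiating the last identity of Equation 4 in $t$ gives $e^{a_y}\partial_tG_y=[1+(1+\theta_y)\kappa_y]g'$. Differentiating Equation 7 twice in $t$ gives $\partial_tG_y=[1+\theta_y\kappa_y\mu/\rho_y]g'$. Hence

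$$1+(1+\theta_y)\kappa_y=e^{\ell_y+s}\left(1+\theta_y\kappa_y\mu/\rho_y\right).\tag{14}$$

### A.3 The Slope

We claim that $\mu+2\mu'=0$ on $S$. Suppose not. Then there are working rectangles on which $\mu+2\mu'\ne0$ and, after shrinking $S'$, also $\mu\ne0$.

First, $\mu$ is not constant on any subinterval of $S'$. Otherwise, summing Equation 9 with weights $q^0_y$ would give

$$\sum_y(v_y-\mu e^sq_y)\,\phi'(t_y+\ell_y+s)=0.$$

Varying $s$ with each $t_y+s$ held fixed would give $\mu\sum_yq_yG_y=0$, although $G_y>0$.

Second, $n$ does not vanish identically on $S'$. Otherwise, summing Equation 10 would give $\sum_y(v_y-\mu q^0_y)\phi'(t_y)=0$, which makes $\mu$ constant. We shrink $S'$ so that $n\ne0$. Equations 13 and 14 now hold.

Suppose that $\rho_y\ne\rho_k$ for some $y$ and $k$. Subtracting the two instances of Equation 13 gives

$$\mu+2\mu'=\Pi(\mu),\qquad\Pi(u)=C(u-\rho_y)(u-\rho_k),$$

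with a constant $C\ne0$. Then $2\mu'=\Pi(\mu)-\mu$ and $2n=\Pi(\mu)+\mu$. Equation 13 becomes

$$2\,[\Pi(u)+u]\,[C(u-\rho_k)-1-\theta_y]=[\Pi'(u)+1]\,[\Pi(u)-u]$$

at $u=\mu(s)$. Since $\mu$ is not constant, this is an identity of polynomials. The polynomials $\Pi(u)+u$ and $\Pi(u)-u$ are coprime, because $\Pi(0)=C\rho_y\rho_k\ne0$. So the quadratic $\Pi(u)+u$ divides $\Pi'(u)+1$, which has degree one. This is impossible.

Hence the $\rho_y$ share a value $\rho$. By Equation 13 the $\theta_y$ share a value $\theta$, and the $\kappa_y$ are a single function $\kappa$. Since $\ell_y$ is not constant in $y$, Equation 14 forces

$$1+(1+\theta)\kappa=0\qquad\text{and}\qquad1+\theta\kappa\mu/\rho=0.$$

The first equation makes $\kappa$ constant, and the second then makes $\mu$ constant. This contradiction proves the claim.

### A.4 The Form of the Utility

We first find a $y$ with $v_y\ne0$ such that $\Omega_y$ projects onto all of $T$.

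Suppose that $t$ is not in the projection of $\Omega_y$. Then $s(\cdot)$ is constant on the slice $\{t_y=t\}$, for otherwise its range there would have an interior point in $S$. By Equation 3, the constant value lies in $Z_k$ for all $k\ne y$. If this happened for two indices $y$, the two slices would meet, and their common value would lie in every $Z_k$. Then $s(\cdot)$ would be constant on $T^m$, contrary to Lemma 1(ii). So at most one $\Omega_y$ fails to project onto $T$.

On the other hand, $v$ has at least two nonzero entries. If only $v_y$ were nonzero, Equation 5 would make $s(\mathbf t)$ a function of $t_y$ alone. Then $I\subset Z_k$ for $k\ne y$, contrary to Lemma 1. The required $y$ therefore exists.

For this $y$, take any $t\in T$ and a rectangle in $\Omega_y$ around a point $(t,s)$. By Section A.3, $n=\mu/2$ and $n+n'=n/2$. For every small $\epsilon$, Equations 11 and 12 give

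$$(\rho_y-\mu)(g''+g'/2)=0.$$

A nonzero constant does not solve $\mu+2\mu'=0$, so $\mu\ne\rho_y$ for some $s$ in the rectangle. Thus, on a fixed neighborhood of $t$, each smoothed $\phi$ lies in the span of $1$, $t$ and $e^{-t/2}$. So does the limit $\phi$. Since $T$ is connected,

$$\phi'(t)=k_0+k_1e^{-t/2}\qquad\text{on }T,$$

and $k_1\ne0$ because $\phi$ is not affine.

### A.5 The Constants

We return to a set of working rectangles. On each $T_y$, the smoothed derivative is $g=k_0+\tilde k_1e^{-t/2}$, with the same $k_0$ and with $\tilde k_1\ne0$. On $S'$ we have $\mu=\mu_0e^{-s/2}$. Here $\mu_0\ne0$, since otherwise Equation 11 would give $v=0$.

Equation 14 therefore holds with $\theta_y=-1/2$ and $\kappa_y=2(\rho_y/\mu-1)$. It reduces to

$$\rho_y^2=\mu^2e^{\ell_y+s}=\mu_0^2e^{\ell_y}.\tag{15}$$

By Equation 8, $G_y-g=\mu\kappa_yg'/\rho_y$. Since $g'=-(g-k_0)/2$, this gives

$$G_y=k_0+(\mu/\rho_y)(g-k_0).\tag{16}$$

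So $R_y=e^{a_y}G_y-g-\kappa_yg'$ equals $k_0(e^{a_y}-1)$ plus a multiple of $e^{-t/2}$. Comparing the terms of Equation 10 that are constant in $t$, we obtain

$$c_y'=k_0\left[\rho_y-\tfrac12\mu\,(e^{a_y}+1)\right].$$

Summing with weights $q^0_y$ gives $k_0\left[\sum_yv_y-\mu_0\cosh(s/2)\right]=0$ on $S'$. Hence $k_0=0$, and $U$ is reciprocal near $B$.

Finally, $G_y$ and $g$ are positive, so Equation 16 shows that $\rho_y$ has the sign of $\mu_0$. By Equation 15, $v_y=\mu_0\sqrt{q_yq^0_y}$. $\square$

## Appendix B. Proof of Theorem 4

Here $\phi$ is $C^1$, with $\phi'=\chi\circ w>0$. By the implicit function theorem, applied to Equation 3, $\Delta(q,O(\mathbf t))$ is $C^1$ in $(q,\mathbf t)$.

(i) We show that its derivative in $\mathbf t$ at $(q^*,\tau\mathbf 1)$ maps onto $\mathbf R^m/\mathbf R\mathbf 1$. Let $v\perp\mathbf 1$ be orthogonal to the image. Choose a number $\mu$ such that

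$$\Phi(\mathbf t,s)=\sum_y\left[v_yP_y(t_y,s)-\mu q^0_yR_y(t_y,s)\right]$$

satisfies $\partial_s\Phi=0$ at $(\tau\mathbf 1,s(\tau\mathbf 1))$. Since $\Phi(\mathbf t,s(\mathbf t))=v^T\Delta$, every $\partial_{t_y}\Phi$ vanishes there as well. By Equations 3 and 4,

$$0=\Big(\partial_s-\sum_y\partial_{t_y}\Big)\Phi=\chi(B)\Big(\sum_yv_y-\mu\Big).$$

So $\mu=0$, and $0=\partial_{t_y}\Phi=v_y[\chi(x_y(q^*,O^B))-\chi(B)]$. Thus $v$ has at most one nonzero entry. Its entries sum to zero, so $v=0$.

By the implicit function theorem, for each $(q,d)$ close enough to $(q^*,\Delta(q^*,O^B))$, there is a $\mathbf t$ in any prescribed neighborhood of $\tau\mathbf 1$ with $\Delta(q,O(\mathbf t))-d\in\mathbf R\mathbf 1$.

Let $q\in\mathcal S_\alpha$ be close to $q^*$. If $\alpha=0$, take $d=\Delta(q^*,O^B)$. If $\alpha>0$, write $\Delta(q^*,O^B)=b\mathbf 1-\xi\nabla\alpha(q^*)$ and take $d=b\mathbf 1-\xi\nabla\alpha(q)$. In both cases $d\in\mathcal N(q)$. By Lemma 2, $q$ solves Problem 2 at $O(\mathbf t)$.

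(ii) The continuous function $\chi$ is not constant on $\mathcal W_+$, so it takes uncountably many values there. Only countably many of its level sets have positive measure. Choose $B$ such that $Z=\{x:\chi(x)=\chi(B)\}$ is null.

On the open convex subset of $\operatorname{span}(\mathbf 1,f_1,\dots,f_J)$ where it is defined, let

$$\Psi(d)=\sum_yq^0_yU^{-1}(U(B)+d_y).$$

This function is $C^1$ and strictly convex, with a positive derivative along $\mathbf 1$. So $\Gamma=\{d\ne0:\Psi(d)=B\}$ is a $C^1$ manifold of dimension $J$. A critical point of $d_y$ on $\Gamma$ is the unique maximizer or the unique minimizer of $d_y$ on $\{\Psi\le B\}$. Hence $d_y$ is a submersion outside at most two points. It follows that

$$\Gamma_0=\{d\in\Gamma:\ U(B)+d_y\in U(Z)\text{ for some }y\}$$

is null in $\Gamma$.

If $q^*\ne q^0$ solves Problem 2 at $O^B$, then $d=\Delta(q^*,O^B)$ lies in $\Gamma$. Write $d=b\mathbf 1+\beta^Tf$, and note that $\beta\ne0$ on $\Gamma$. The optimality conditions for the bets, together with Equation 6 when $\alpha>0$, give

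$$q^*_y\propto\frac{q^0_y}{U'(U^{-1}(U(B)+d_y))},\qquad\tilde f=E_{q^*}[f]+\sqrt{\frac{\alpha}{N\beta^T\Sigma\beta}}\ \Sigma\beta.$$

These formulas define a $C^1$ map from $\Gamma$ to $\mathbf R^J$. The exceptional vectors $\tilde f$ lie in the image of $\Gamma_0$, which is null. $\square$

## Appendix C. Proof of Lemma 3

Let $c$ be the constant value. Label the states so that $q_1>q^0_1$, and put $L=\ell_1-\ell_2>0$. Let $T_+=w^{-1}(\mathcal W_+)$. Its upper endpoint $t_+$ is also that of $\Lambda$. Equation 3 forces $a_2<0<a_1=a_2+L$.

### C.1 Periodicity

For $\tau\in T_+$, take $\mathbf t=(\tau,\tau)$ and let $r=r(\tau)=\tau+a_2$. Then $r<\tau<r+L$, and

$$\phi(r+L)-\phi(r)=c,\qquad q^0_1w(r+L)+q^0_2w(r)=w(\tau).\tag{17}$$

The function $r$ is continuous, and it is increasing by the second identity.

Suppose that $t_+<\infty$. As $\tau\uparrow t_+$, we have $r\uparrow t_+-L\in\Lambda$. The first identity shows that $\phi$, and hence $w$, has a finite limit at $t_+$. The second shows that the limit of $w$ equals $w(t_+-L)$, which contradicts strict monotonicity.

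So $t_+=\infty$. Since $r(t)<t<r(t+L)$, the range of $r$ contains $T_+$. Hence $\phi(t+L)=\phi(t)+c$ on $T_+$.

We replace $\phi$ by the extension of $\phi|_{T_+}$ to $\mathbf R$ that satisfies this relation. The functions $P_y$ and $R_y$ become $L$-periodic in $t$, and they are unchanged for large $t$ and $|a_y|<L$. So Equation 3 has a root for every $\mathbf t\in\mathbf R^2$, and at that root $P_1(t_1,s)-P_2(t_2,s)=c$.

An additive constant in $w$ does not affect $R_y$, so we may take $w(t)=\int_{-\infty}^te^u\,d\phi(u)$. Then $w>0$ and $w(t+L)=e^Lw(t)$. It remains to prove that $\phi$ is affine.

### C.2 Comparison of Orbits

Fix $\delta\in\mathbf R$, and define

$$H(t)=\phi(t+\delta)-\phi(t),\qquad\psi(t)=t+\ell_2+s(t+\delta,t),$$

$$F_0(t)=q^0_1e^{-\delta}w(t+\delta)+q^0_2w(t),\qquad F(t)=q_1e^{-\delta}w(t+\delta)+q_2w(t).$$

At $\mathbf t=(t+\delta,t)$, the relation $P_1-P_2=c$ and Equation 3 read

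$$H(\psi(t))=H(t),\qquad F(\psi(t))=e^{\ell_2}F_0(t).\tag{18}$$

Both $F$ and $F_0$ are positive and strictly increasing, so $\psi$ is strictly increasing. Both $H$ and $F/F_0$ are continuous and $L$-periodic. Integration by parts gives

$$F(t)-F_0(t)=(q_1-q^0_1)\int_{-\infty}^te^u\,[H(t)-H(u)]\,du.$$

Suppose that $H$ is not constant. Then $F<F_0$ on the set where $H$ is minimal, and $F>F_0$ on the set where $H$ is maximal. By periodicity and compactness, $F\ge(1+\eta)F_0$ on the latter set, for some $\eta>0$.

By Equation 18, $\psi$ maps each of these two sets into itself. Take a minimum point $t'$ and a maximum point $t''>t'$. The iterates of $\psi$ preserve their order, so for every $k\ge1$,

$$e^{k\ell_2}F_0(t')\le F_0(\psi^k(t'))<F_0(\psi^k(t''))\le e^{k\ell_2}(1+\eta)^{-k}F_0(t'').$$

This fails for large $k$. Hence $\phi(t+\delta)-\phi(t)$ is independent of $t$ for every $\delta$. The continuous function $\phi$ is therefore affine, and $U$ is logarithmic on $\mathcal W_+$. $\square$

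## References

J. Aczél. *Lectures on Functional Equations and Their Applications*. Academic Press, New York, 1966.

S. Amari. α-divergence is unique, belonging to both f-divergence and Bregman divergence classes. *IEEE Transactions on Information Theory*, 55(11):4925, 2009.

K. J. Arrow. The value of and demand for information. In *Essays in the Theory of Risk-Bearing*. Markham, Chicago, 1971.

J. Bec, T. Le Corre, and A. Garivier. On minimum divergence for distribution reconstruction. arXiv:2610.21872, 2026.

I. Csiszár. Why least squares and maximum entropy? An axiomatic approach to inference for linear inverse problems. *Annals of Statistics*, 19(4):2032, 1991.

C. Friedman and S. Sandow. Model performance measures for expected utility maximizing investors. *International Journal of Theoretical and Applied Finance*, 6(4):355, 2003a.

C. Friedman and S. Sandow. Learning probabilistic models: An expected utility maximization approach. *Journal of Machine Learning Research*, 4:257, 2003b.

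P. Grünwald and A. P. Dawid. Game theory, maximum entropy, minimum discrepancy and robust Bayesian decision theory. *Annals of Statistics*, 32(4):1367, 2004.

P. Harremoës. Divergence and sufficiency for convex optimization. arXiv:1701.01010, 2017.

J. Jiao, T. Courtade, A. No, K. Venkat, and T. Weissman. Information measures: The curious case of the binary alphabet. *IEEE Transactions on Information Theory*, 60(12):7616, 2014.

V. R. R. Jose, R. F. Nau, and R. L. Winkler. Scoring rules, generalized entropy, and utility maximization. *Operations Research*, 56(5):1146, 2008.
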